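# The exact value of prior knowledge in measuring entropy with few settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the von Neumann entropy of a $d$-dimensional state can be measured with $d^\gamma$ measurement settings, unlimited shots per setting, and a prior that approximates the state within constant factors. As $d\to\infty$, the minimax error converges to the error of a best polynomial approximation of degree $k$, including the constant. For well-conditioned priors, Haar-random settings give $k=\lfloor 2/(1-\gamma)\rfloor$ when $\gamma>1/3$, and common randomized measurements process these data optimally. The best non-adaptive settings give $k=\lfloor 4/(1-\gamma)\rfloor$, and we find the corresponding degree at every entropy density. With adaptive settings, any fixed accuracy costs a number of settings independent of $d$. Without a prior, the non-adaptive minimax error is $\frac{1-\gamma}{4}\log d+o(\log d)$.

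*Introduction—* A randomized measurement (RM) experiment uses $N_U$ settings with $N_M$ shots each [1,2]. Changing the setting is often much slower than repeating it, so $N_U$ is the scarce resource [3]. Vermersch *et al.* [4] reduced $N_U$ with common randomized measurements (CRM), which subtract from the data a classical simulation of a prior state $\sigma$. Their main nonlinear application approximates the von Neumann entropy by a polynomial and estimates the resulting multi-copy observables.

Their analysis gives a leading-order upper bound on the variance of one estimator, and the later analysis of Ref. [5] treats linear observables. This leaves three questions. How accurate can the entropy be with a given number of settings? Does the detour through polynomials discard information? And what is gained by settings that depend on the prior or on earlier data, as suggested in the outlook of Ref. [4]? We answer these questions in the limit of large dimension.

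The closest earlier results concern linear sketches of matrices. Even Schatten $p$-norms require $\Theta(d^{2-4/p})$ linear measurements [6], and L. F. Yang recently proved that the non-even ones require $d^{2-o(1)}$ [7]. Our hard instances share the ingredients of Ref. [7]: moment-matched spectra, random eigenvectors and Gaussian smoothing. Lemma 2 below is a Hermitian counterpart of its main estimate, with a different proof. The duality between moment matching and polynomial approximation is classical in statistics [8], and Ref. [9] treats the copy complexity of spectrum and entropy estimation. What is new here is the exact limiting error, for priors that need not commute with the state, and its attainment with orthonormal bases. The separate law for RMs and the extensive error without a prior are also new.

*Measurement settings & priors—* We consider $N$ qubits and $d=2^N$. A setting is a unitary $U$. We work in the limit $N_M\to\infty$, where it returns the probabilities $P_\rho(\mathbf s|U)=\langle\mathbf s|U\rho U^\dagger|\mathbf s\rangle$. We compare three types of protocol.

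- *Haar:* the settings are independent and Haar random on $\mathrm U(d)$.
- *Non-adaptive:* the list of settings has any distribution, which may depend on $\sigma$.
- *Adaptive:* each setting may also depend on earlier data.

Post-processing is unrestricted. The *minimax error* is the infimum of all $\epsilon$ for which some protocol has error at most $\epsilon$ with probability at least $2/3$, for every admissible $\rho$. Unless stated otherwise, $N_U=\lceil d^\gamma\rceil$ with fixed $0<\gamma<1$.

Our lower bounds hold for every finite $N_M$, and the non-adaptive ones cover local RMs as well. Our upper bounds use entangled bases, and we do not optimize their shot count or running time.

The prior is a known state $\sigma$, with the promise
$$a\sigma\le\rho\le b\sigma \tag{1}$$
for fixed $0\le a<1<b$. For $a=0$, this says only that $\rho$ occurs with weight at least $1/b$ in some decomposition of $\sigma$.

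A sequence of priors has *entropy density* $s\in(0,1]$ if, for every $\eta>0$, its eigenvalues in $[d^{-s-\eta},d^{-s+\eta}]$ have total weight tending to one. For example, $\sigma_1^{\otimes N}$ with $\sigma_1$ mixed has $s=S(\sigma_1)/\log2$.

Even when $\rho$ and $\sigma$ do not commute, there is a unique probability measure $\mu_\rho$ on $[a,b]$, of mean one, such that
$$\mathrm{Tr}(\rho-x\sigma)_+=\int(y-x)_+\,d\mu_\rho(y)\qquad\text{for all }x. \tag{2}$$
It plays the role of the distribution of the likelihood ratio [10,11]. We estimate
$$\Phi_f(\rho)=\int f\,d\mu_\rho$$
for any continuous $f$ on $[a,b]$. The choice $f=y\log y$ gives the relative entropy $D(\rho\|\sigma)$, and $f=|y-1|$ gives $\|\rho-\sigma\|_1$. Polynomials give multi-copy observables (App. A).

Replacing $f$ by the best polynomial of degree $k$ causes the systematic error
$$R_k(f)=\inf_{\deg p\le k}\ \sup_\mu\Big|\int(f-p)\,d\mu\Big|, \tag{3}$$
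where $\mu$ ranges over probability measures on $[a,b]$ of mean one. By the Weierstrass theorem, $R_k(f)\to0$ as $k\to\infty$.

*Estimation with optimal settings—* Our main result says that non-adaptive settings reveal finitely many moments of $\mu_\rho$ and, in the worst case, nothing more.

**Theorem 1.** *Let the priors have entropy density $s$, and assume (1). If $2s\le1+\gamma$, the non-adaptive minimax error for $\Phi_f$ tends to zero. If $2s>1+\gamma$ and*
$$\kappa=\frac{4s}{2s-1-\gamma}$$
*is not an integer, it tends to $R_{\lfloor\kappa\rfloor}(f)$.*

The limiting error is thus a step function of $\gamma$. Between two steps, even an exponential increase of $N_U$ brings no gain. The formula holds for each sequence of priors, and depends on that sequence only through $s$. The upper bound is proved in App. B and the lower bound in App. C.

*Estimation with CRM shadows—* RM data are taken without reference to $\sigma$. They obey a law of the same form, with about half as many moments.

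**Theorem 2.** *Let the ratio of the largest to the smallest eigenvalue of $\sigma$ be bounded, and assume (1). Suppose that $\gamma>1/3$ and that $2/(1-\gamma)$ is not an integer. The Haar minimax error for $\Phi_f$ then tends to $R_{\lfloor2/(1-\gamma)\rfloor}(f)$. This limit is attained by polynomial approximation with batch CRM shadows.*

For these data, the post-processing of Ref. [4] is therefore asymptotically optimal once the polynomial is chosen according to (3). The settings can still be improved, since Theorem 1 gives the degree $\lfloor4/(1-\gamma)\rfloor$ for the same priors. The proof is in Apps. B and D.

Adaptivity removes the exponential cost altogether (App. B).

**Theorem 3.** *For every prior and every $\epsilon>0$, under (1), an adaptive protocol estimates $\Phi_f$ within $\epsilon$ using a number of settings that depends only on $\epsilon,f,a,b$.*

*Example 1: The von Neumann entropy—* We have $S(\rho)=-\mathrm{Tr}(\rho\log\sigma)-D(\rho\|\sigma)$. The first term costs one setting. In the situation of Theorem 2, CRM shadows give it with vanishing error. All three theorems therefore apply to $S(\rho)$, with $f=y\log y$.

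For an accurate prior, $[a,b]=[1-\delta,1+\delta]$, App. A shows that
$$R_k=\frac{\delta^{k+1}}{k(k+1)2^k}\,[1+O(\delta)]. \tag{4}$$
For a well-conditioned prior and $\gamma=0.55$, the leading error is $\delta^5/320$ with Haar settings and $\delta^9/18432$ with optimal ones.

To measure the value of the prior, we also solve the problem without one (App. E).

**Theorem 4.** *Fix $0<s\le1$. Over all states of rank at most $d^s$, the non-adaptive minimax error for $S(\rho)$ is*
$$\tfrac14(2s-1-\gamma)_+\log d+o(\log d).$$
*It tends to zero if $2s<1+\gamma$.*

A prior of the form (1) thus turns an extensive error into a constant one. High fidelity alone cannot do this. The states $\rho=(1-\delta)\sigma+\delta\tau$, with $\tau$ arbitrary, give the same information as $\tau$ and have entropy $(1-\delta)S(\sigma)+\delta S(\tau)+O(1)$. Their minimax error is therefore at least $\frac\delta4(1-\gamma)\log d-o(\log d)$.

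*Example 2: Distance to the prior—* Take $f=|y-1|$ on $[1-\delta,1+\delta]$. By symmetry, $R_k$ is $\delta$ times the best uniform approximation error of $|x|$ on $[-1,1]$. That error is asymptotic to $\beta_*/k$, with $\beta_*\approx0.280$ [12]. For well-conditioned priors and $\gamma$ close to one, the limiting error for $\|\rho-\sigma\|_1$ is thus about $0.14(1-\gamma)\delta$ with Haar settings and $0.07(1-\gamma)\delta$ with optimal ones.

*Conclusion and outlook—* When settings are fixed in advance and limit the experiment, a prior combined with polynomial approximation is an optimal way to measure entropy. The number of settings fixes the usable degree. It remains open to find the exact law for product bases, the joint trade-off with $N_M$, and the cost of adaptive entropy estimation without a prior.

---

# Supplemental Material

Throughout, $\Delta=\rho-\sigma$ and $\beta=\max(1-a,b-1)$. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and TV for total variation distance. The constants in Lemma 2 are absolute. Elsewhere they may depend on any fixed parameter, but never on $d$.

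## Appendix A: The likelihood ratio and its moments

### 1. Integral formulas

The function $x\mapsto\mathrm{Tr}(\rho-x\sigma)_+$ is convex, equals $1-x$ for $x\le a$, and vanishes for $x\ge b$. Its distributional second derivative is the measure $\mu_\rho$ in (2). The following formulas are versions of those in Refs. [10,11], and we derive them for completeness.

For $t>0$, put
$$X_t=(\sigma+t)^{-1/2}\Delta(\sigma+t)^{-1/2},$$
and write $z=y-1$. Fix $c>0$. By Sylvester's law of inertia, the number of eigenvalues of $X_t$ above $c$ equals the number of eigenvalues of $\Delta-c\sigma$ above $ct$. Its integral over $t$ is
$$\frac{\mathrm{Tr}(\Delta-c\sigma)_+}{c}=\int d\mu_\rho\int_0^\infty\mathbf 1\Big[\frac z{1+t}>c\Big]dt .$$
The same argument counts eigenvalues below any $c<0$. Hence, for $h\ge0$ with $h(0)=0$, and for integrable differences of such functions,
$$\int_0^\infty\mathrm{Tr}\,h(X_t)\,dt=\int d\mu_\rho\int_0^\infty h\Big(\frac z{1+t}\Big)dt .$$
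Taking $h=z^j$ with $j\ge2$ gives
$$M_j:=\int z^j\,d\mu_\rho=(j-1)\int_0^\infty\mathrm{Tr}X_t^j\,dt. \tag{A1}$$

For $h=z-\log(1+z)$, the left integrand has antiderivative $-\mathrm{Tr}(\rho+t)[\log(\rho+t)-\log(\sigma+t)]$, so the left side is $D(\rho\|\sigma)$. The inner integral on the right is $y\log y-z$. Thus $D(\rho\|\sigma)=\int y\log y\,d\mu_\rho$.

### 2. Duality

Optimize the constant term in (3). This gives $R_k=\frac12\inf_p\sup_{\mu_0,\mu_1}\int(f-p)\,d(\mu_1-\mu_0)$. The pairs of measures form a weakly compact convex set, and the objective is affine in each argument. The minimax theorem yields
$$R_k(f)=\tfrac12\max\int f\,d(\mu_1-\mu_0), \tag{A2}$$
where the maximum is over pairs of mean one whose moments agree up to order $k$.

To obtain (4), note that the coefficient of $z^{k+1}$ in $y\log y$ has modulus $1/[k(k+1)]$. Chebyshev approximation gives $R_k(z^{k+1})\le2^{-k}\delta^{k+1}$. For equality, use in (A2) the laws of $z=\delta\cos[\pi j/(k+1)]$, with $j$ uniform over the even or the odd residues modulo $2k+2$.

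## Appendix B: Upper bounds

By (3), estimates of $M_2,\dots,M_k$ with vanishing error achieve the limiting error $R_k$.

### 1. Measuring submatrices

**Lemma 1.** *Let $d\ge4$. The compression of $\rho$ to any $m$-dimensional subspace $W$ is determined by $O(1+m^2/d)$ settings. For any vector $v$, the vector $\rho v$ is determined by 13 settings.*

*Proof.* Let $P,P'$ be mutually orthogonal projectors of ranks $p,q$, with $2pq<d$. We first show that four settings determine $P\rho P'$.

Label an orthonormal basis by $\mathbb Z_d$ so that $P$ occupies the labels $0,-1,\dots,1-p$ and $P'$ occupies $1,1+p,\dots,1+p(q-1)$. The differences between these two sets of labels are $1,\dots,pq$, each occurring once. For signs $e,e'$, let $V_{ee'}=eP+e'P'+(\mathbb 1-P-P')$. Then
$$\tfrac14\sum_{e,e'}ee'\,V_{ee'}\rho V_{ee'}=P\rho P'+P'\rho P .$$
The diagonal of a matrix $A$ in the Fourier basis determines all sums $\sum_xA_{x,x+c}$. For the matrix above and $1\le c\le pq$, this sum is a single entry of $P\rho P'$. This proves the claim.

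For $\rho v$, take $p=1$, split $v^\perp$ into three blocks, and use one more setting for $v^\dagger\rho v$.

For $W$, label a basis by $\mathbb Z_m$ and consider the reflections $j\mapsto-j$ and $j\mapsto1-j$. Measure the block of $\rho$ between the two eigenspaces of each reflection. Tiling by blocks of side $\lfloor\sqrt{(d-1)/2}\rfloor$ takes $O(1+m^2/d)$ settings. If two states give equal data, the difference of their compressions commutes with both reflections, and hence with the cyclic shift. It is therefore diagonal in the eigenbasis of the shift. One further setting forces it to vanish. ∎

### 2. Non-adaptive settings

The function $w(t)=\mathrm{Tr}[\sigma^2(\sigma+t)^{-2}]$ is a probability density on $(0,\infty)$. By (1), $\Delta=\sigma^{1/2}Y\sigma^{1/2}$ with $\|Y\|\le\beta$. Hence $\|X_t\|\le\beta$ and $\mathrm{Tr}X_t^2\le\beta^2w$. For $j\ge2$ and $l\ge1$, it follows that
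$$|\mathrm{Tr}X_t^j|\le\beta^jw,\qquad \mathrm{Tr}X_t^{2l}\le\beta^{2l}\min(w,w^l). \tag{B1}$$
By (A1), averaging $(j-1)\mathrm{Tr}X_t^j/w(t)$ over $N_t$ samples $t\sim w$ estimates $M_j$ with variance $O(1/N_t)$. We fix $N_t$, and let it grow only after taking $d\to\infty$.

For each sample we use a cycle estimator, as in Refs. [6,13]. Let $\Gamma_1,\dots,\Gamma_j$ be independent $d\times m$ complex Gaussian matrices with entry variance $1/m$. Put $\Pi_i=\Gamma_i\Gamma_i^\dagger$ and
$$\hat T=\mathrm{Tr}(\Pi_1X_t\cdots\Pi_jX_t).$$
This is determined by $\sigma$ and the compression of $\rho$ to the span of the columns of all $(\sigma+t)^{-1/2}\Gamma_i$. With $m=\lfloor d^{(1+\gamma)/2-\eta}\rfloor$, Lemma 1 uses $o(N_U)$ settings.

Clearly $\mathbb E\hat T=\mathrm{Tr}X_t^j$. We also have $\mathbb E[\Pi\otimes\bar\Pi]=\mathbb 1+|\Omega\rangle\langle\Omega|/m$, where $|\Omega\rangle=\sum_{\mathbf s}|\mathbf s\mathbf s\rangle$. Expanding $\mathbb E|\hat T|^2$ and using (B1),
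$$\mathbb V[\hat T]=\sum_{\emptyset\ne I\subseteq\mathbb Z_j}m^{-|I|}\prod_{l}\mathrm{Tr}X_t^{2l}\ \le\ (2\beta^2)^j\,w^2\max\Big(\frac1m,\frac{w^{j-2}}{m^j}\Big).$$
Here $l$ runs over the lengths of the cyclic gaps of $I$.

The probability that $t<t_0$ is $\mathrm{Tr}[\sigma t_0/(\sigma+t_0)]$. It tends to zero for $t_0=d^{-s-2\eta}$, by the definition of entropy density. For $t\ge t_0$, we have $w\le1/(4t)\le d^{s+2\eta}$. For small $\eta$, the conditional variance of $\hat T/w$ therefore vanishes whenever
$$j(2s-1-\gamma)<4s .$$
This proves the upper bounds of Theorem 1.

### 3. Adaptive settings

Following Ref. [14], replace $\hat T$ by $g^\dagger X_t^jg$, with $g$ a standard complex Gaussian vector. By Lemma 1, this costs at most $13j$ adaptive settings. Given $t$, its mean is $\mathrm{Tr}X_t^j$ and its variance is $\mathrm{Tr}X_t^{2j}\le\beta^{2j}w^2$.

Thus $(j-1)\hat T/w$ is an unbiased estimator of $M_j$, with second moment at most $2(j-1)^2\beta^{2j}$. Choose a polynomial uniformly within $\epsilon/2$ of $f$ and average independent repetitions. This proves Theorem 3.

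### 4. Haar settings

For $N_M\to\infty$, the CRM shadow of Ref. [4] is
$$\hat\rho_\sigma=\sigma+(d+1)\sum_{\mathbf s}[P_\rho(\mathbf s|U)-P_\sigma(\mathbf s|U)]\,U^\dagger|\mathbf s\rangle\langle\mathbf s|U .$$
It is unbiased. Theorem 1 of Ref. [5] states that $\mathbb V[\mathrm{Tr}(O\hat\rho_\sigma)]\le4\|\Delta\|_2^2\|O\|_2^2/d$ for traceless Hermitian $O$. The bound extends to all $O$, by removing the trace and separating the Hermitian and anti-Hermitian parts.

Form $j$ independent batch averages $\rho+\Xi_i$. Since $\|\Delta\|=O(1/d)$, we have $\mathbb E|\mathrm{Tr}(O\Xi_i)|^2\le v\|O\|_2^2$ with $v=O(d^{-2}N_U^{-1})$. With $B=(\sigma+t)^{-1}$, define
$$\hat M_j=(j-1)\int_0^\infty\mathrm{Tr}\prod_{i=1}^j\big[B(\Delta+\Xi_i)\big]\,dt .$$
Expand the product. The term containing no $\Xi_i$ gives $M_j$. By independence, the term with noise at the positions $I\ne\emptyset$ has second moment at most
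$$v^{|I|}\prod_l\|B(\Delta B)^{l-1}\|_2^2\le C\,(d/N_U)^{|I|}(1+td)^{-2j}.$$
Here $l$ again runs over gaps, and we used $\|B\|\le Cd/(1+td)$. Minkowski's inequality now bounds the standard deviation of $\hat M_j$ by $Cd^{-1}(d/N_U)^{j/2}$. This vanishes for $j<2/(1-\gamma)$, which proves the upper bound of Theorem 2.

## Appendix C: Lower bound for arbitrary settings

### 1. Replacing eigenvalues

Work in dimension $D$ and fix $0<\zeta\le1/2$. Let $G$ be the isotropic Gaussian traceless Hermitian matrix with variance $1/D$ per Hilbert–Schmidt coordinate. Then $\|G\|\le3$ except with probability $O(e^{-cD})$. For a real list $x$ of length at most $(1-\zeta)D$, put
$$Y(x)=\sum_jx_j\big(u_ju_j^\dagger-\mathbb 1/D\big)+\zeta G,$$
where $(u_j)$ is an independent Haar-random orthonormal frame.

Call two lists *$(k,L)$-matched* if their indices split into blocks with the following property. On each block, the lists either coincide, or have $\ell_1$ norms at most $L$ and equal power sums of orders $1,\dots,k$.

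**Lemma 2.** *Let $x,x'$ be $(k,L)$-matched, and let $\mathcal L$ be an affine map with at most $n$ real outputs. If $\theta:=CL\zeta^{-3/2}(n/D^2)^{1/4}\le1/2$, then*
$$\mathrm{TV}\big(\mathcal LY(x),\mathcal LY(x')\big)\le CD\big(\theta^{k+1}+e^{-cn/D}\big).$$

*Proof.* The output is a function of the orthogonal projection of $Y$ onto a space of traceless matrices of dimension at most $n$. It therefore suffices to treat the observation
$$\xi+\frac{\sqrt D}{\zeta}\,\mathcal A\Big(\sum_jx_ju_ju_j^\dagger\Big), \tag{C1}$$
where $\xi$ is a standard real Gaussian vector. For later use, we allow any linear $\mathcal A$ of rank at most $n$ and norm at most 2, with $\mathcal A(\mathbb 1)=0$.

We replace one block $J$ at a time, as in Lindeberg's method. Condition on the $u_j$ with $j\notin J$ and subtract their contribution. The remaining vectors form a Haar frame in a subspace $E$ of dimension $D'\ge\zeta D$. They shift $\xi$ by
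$$h=\sum_{j\in J}x_jb_j,\qquad b_j=\frac{\sqrt D}\zeta\,\mathcal A(u_ju_j^\dagger).$$

*Truncation.* For a uniform unit vector $u$, we have $\mathbb E\|\mathcal A(uu^\dagger)\|^2\le4n/D^2$. Moreover, $\|\mathcal A(uu^\dagger)\|$ is 4-Lipschitz in $u$. Let $\chi$ indicate that $\|\mathcal A(u_ju_j^\dagger)\|\le4\sqrt n/D$ for all $j\in J$. Concentration on the sphere gives $\Pr[\chi=0]\le C|J|e^{-cn/D}$.

*Hermite expansion.* Relative to the Gaussian measure, the truncated observation has density $\mathbb E[\chi\,e^{\langle h,\xi\rangle-\|h\|^2/2}]$. Its Hermite component of degree $l$ depends linearly on the tensor
$$\mathsf T_l(x)=\mathbb E[\chi\,h^{\otimes l}\mid E]$$
and has $L^2$ norm $\|\mathsf T_l(x)\|/\sqrt{l!}$. One replacement therefore costs at most
$$\Pr[\chi=0]+\sum_l\frac{\mathbb E\|\mathsf T_l(x)-\mathsf T_l(x')\|}{\sqrt{l!}} \tag{C2}$$
in total variation. By exchangeability, $\mathsf T_l$ is a symmetric polynomial of degree $l$ in $(x_j)_{j\in J}$. The terms with $l\le k$ thus vanish.

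*Higher orders.* Let primes on $\chi,h,b_j$ refer to a second, conditionally independent frame in $E$. Then
$$\mathbb E\|\mathsf T_l\|^2=\mathbb E[\chi\chi'\langle h,h'\rangle^l]\le L^{2l}\max_{i,j}\mathbb E\big[\chi\,|\langle b_i,b_j'\rangle|^l\big].$$
Let $u,u'$ be the two vectors involved. We have $\langle b_i,b_j'\rangle=D\zeta^{-2}\,u'^\dagger Bu'$ with $B=\mathcal A^*\mathcal A(uu^\dagger)$. The matrix $B$ is traceless. Retaining only the condition that $\chi$ imposes on $u$, we may assume $\|B\|_2\le8\sqrt n/D$.

Given $u$, and averaging over $E$, write $u'=\alpha u+\sqrt{1-|\alpha|^2}\,v$. Here $v$ is uniform in $u^\perp$ and $\mathbb E|\alpha|^{2l}\le l!/D'^l$. The three terms of $u'^\dagger Bu'$ are controlled in $L^l$ as follows.

- The term $|\alpha|^2u^\dagger Bu$ has norm at most $l\|B\|_2/D'$.
- The cross term has norm at most $2l\|B\|_2/\sqrt{D'(D-1)}$.
- The form $v^\dagger Bv$ has mean $-u^\dagger Bu/(D-1)$. Its fluctuation has norm at most $Cl\|B\|_2/D$. This follows from the moment bound for Gaussian quadratic forms, because the length and direction of a Gaussian vector are independent.

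Hence $\mathbb E\|\mathsf T_l\|^2\le(ClL^2\zeta^{-3}\sqrt n/D)^l\le l!\,\theta^{2l}$. Insert this into (C2) and sum over blocks. ∎

### 2. Proof of the lower bound in Theorem 1

*Choice of eigenvalues.* Let $k=\lfloor\kappa\rfloor$, and take a maximizing pair $\mu_0,\mu_1$ in (A2), written in the variable $z=y-1$. We approximate them by two $q$-tuples in $(a-1,b-1)$ with sum zero and equal first $k$ power sums.

To do so, contract both measures slightly towards zero. Mix both with a small amount of one mean-zero measure having $k$ distinct interior atoms. Approximate the results by empirical measures on $q$ points, in which each of those atoms occurs $\Theta(q)$ times. The moment errors vanish as $q\to\infty$. They can be removed exactly by moving the $k$ atoms, since the Jacobian is a rescaled Vandermonde matrix.

Fix such tuples. Choose $\zeta$ so that their entries, and zero, lie in $[a-1+3\zeta,\,b-1-3\zeta]$.

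*Choice of states.* Group the eigenvalues of $\sigma$ in $[d^{-s-\eta},d^{-s+\eta}]$ into $O(\log d)$ bins $[\lambda_i,(1+\zeta)\lambda_i)$. Discard bins of weight below $1/\log^2d$. The remaining bins have total weight $1-o(1)$ and dimensions $D_i\ge d^{s-2\eta}$.

Under hypothesis $e\in\{0,1\}$, let $x^{e,i}$ consist of $\lfloor(1-\zeta)D_i/q\rfloor$ copies of tuple $e$. Draw independent matrices $Y_i=Y(x^{e,i})$ on the bins, and set
$$\rho=\sigma+\bigoplus_i\lambda_iY_i .$$
With probability $1-o(1)$, every $Y_i$ has spectrum in $[a-1,b-1]$. Then $\rho$ is a state satisfying (1).

*Separation.* On bin $i$, and for $y\in[a,b]$, the matrix $(\rho-y\sigma)/\lambda_i$ is within $O(\zeta)$ in operator norm of $1-y+\sum_jx_ju_ju_j^\dagger$. Therefore
$$\mathrm{Tr}(\rho-y\sigma)_+=\frac1q\sum_{z\in\text{tuple }e}(1+z-y)_++O(\zeta)+o(1)$$
uniformly in $y$. Piecewise linear functions approximate $f$ uniformly. By (2), we can thus make $\Phi_f(\rho)$ arbitrarily close to $\int f\,d\mu_e$. These two values differ by $2R_k$.

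*Indistinguishability.* Condition on the settings. They give $n=N_Ud$ linear functions of $\rho$. Applying Lemma 2 bin by bin bounds the distance between the two distributions of data by
$$C\sum_iD_i\Big[(n/D_i^2)^{(k+1)/4}+e^{-cN_U}\Big].$$
This vanishes for small $\eta$, because $(k+1)(2s-1-\gamma)>4s$. An error bounded below $R_k$ by a constant would distinguish the hypotheses with probability $2/3-o(1)$, a contradiction. ∎

## Appendix D: Lower bound for Haar settings

Write $K=N_U$. Let $\mathcal P_i$ project onto the traceless Hermitian matrices that are diagonal in the $i$th basis. The data are equivalent to $\mathcal J(\rho)$, where $\mathcal J=(\mathcal P_1,\dots,\mathcal P_K)$ maps into the direct sum of these spaces.

### 1. Two properties of random bases

**Lemma 3.** *With probability $1-o(1)$, $\|\mathcal J\mathcal J^*-\mathbb 1\|\le1/2$.*

*Proof.* For $i\ne j$, $\|\mathcal P_i\mathcal P_j\|$ is the norm of the matrix with entries $|U_{\mathbf{ss}'}|^2-1/d$, with $U$ Haar random. Let $\Gamma=U|\Gamma|$ be the polar decomposition of a $d\times d$ complex Gaussian matrix of entry variance $1/d$. The factors are independent and $|\Gamma|$ is unitarily invariant, so
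$$\mathbb E\big[|\Gamma_{\mathbf{ss}'}|^2-1/d\,\big|\,U\big]=\alpha_d\big(|U_{\mathbf{ss}'}|^2-1/d\big),\qquad\alpha_d=\frac{\mathbb E(\mathrm{Tr}|\Gamma|)^2-1}{d^2-1}\ge c .$$
The matrix $F$ with the independent centered entries $|\Gamma_{\mathbf{ss}'}|^2-1/d$ obeys the standard moment bound $\mathbb E\,\mathrm{Tr}(FF^T)^p\le C_pd^{1-p}$. Jensen's inequality, with $p$ large, then gives $\mathbb E\max_{i\ne j}\|\mathcal P_i\mathcal P_j\|^2=O(d^{-1+\eta})$ for every $\eta>0$.

Let $H=\mathcal J\mathcal J^*-\mathbb 1$. Its diagonal blocks vanish, so $H=4\,\mathbb E_IH_{I,I^c}$ for a uniformly random subset $I$ of the settings. With $Q=\sum_{i\in I}\mathcal P_i$,
$$\|H_{I,I^c}\|^2=\Big\|\sum_{j\notin I}Q^{1/2}\mathcal P_jQ^{1/2}\Big\| .$$
Independent positive matrices $Z_j$ of size at most $d^2$ satisfy [15]
$$\mathbb E\Big\|\sum_j Z_j\Big\|\le2\Big\|\sum_j\mathbb EZ_j\Big\|+C\log d\ \mathbb E\max_j\|Z_j\| .$$
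Apply this conditionally on $Q$. We have $\mathbb E\mathcal P_j=1/(d+1)$ on traceless matrices, $\|Q\|\le1+\|H\|$, and $\|\mathcal P_jQ\mathcal P_j\|\le K\max_{i\in I}\|\mathcal P_i\mathcal P_j\|^2$. Thus
$$\mathbb E\|H\|^2\le C\frac Kd(1+\mathbb E\|H\|)+CKd^{-1+\eta}\log d .$$
Taking $\eta<1-\gamma$ shows that $\mathbb E\|H\|\to0$. ∎

**Lemma 4.** *Let $A,B$ be traceless Hermitian matrices of bounded rank and norm. The $j$th cumulant $c_j(A,B)$ of $Z=d\,\mathrm{Tr}[A\,\mathcal P_1(B)]$ is a linear combination of products of traces of words in $A,B$. Each product has degree $j$ in each matrix, and the coefficients are $O(d^{1-j})$.*

*Proof.* Both matrices act on a subspace of fixed dimension $p$. The restriction of a Haar unitary to it has the law of $\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$, where $\Gamma$ has $d$ independent standard complex Gaussian rows $g_{\mathbf s}$ of length $p$. With $\Sigma=\Gamma^\dagger\Gamma/d$,
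$$Z=\frac1d\sum_{\mathbf s}\big(g_{\mathbf s}\Sigma^{-1/2}A\Sigma^{-1/2}g_{\mathbf s}^\dagger\big)\big(g_{\mathbf s}\Sigma^{-1/2}B\Sigma^{-1/2}g_{\mathbf s}^\dagger\big).$$
This is a function of finitely many sample means, smooth near their expectations. Deviations of fixed size have probability smaller than any power of $1/d$, and $|Z|\le Cd$ always. A Taylor polynomial of sufficiently high fixed order therefore approximates $Z$ to $O(d^{-j})$ in $L^j$.

By the product formula for cumulants [16], a joint cumulant of $j$ monomials in the sample means is a sum over partitions of their factors that connect all $j$ monomials. A part of size $l$ contributes $O(d^{1-l})$, and connectedness forces $\sum(l-1)\ge j-1$. Hence $c_j=O(d^{1-j})$, uniformly for bounded $A,B$.

Finally, $c_j$ is a polynomial of bidegree $(j,j)$ in two $p\times p$ matrices, invariant under joint conjugation. These polynomials form a fixed finite-dimensional space spanned by products of traces [17]. Equivalence of norms gives the bound on the coefficients. ∎

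### 2. Proof of the lower bound in Theorem 2

Let $k=\lfloor2/(1-\gamma)\rfloor\ge3$. Use the construction of App. C.2 with two changes.

First, there are now $O(1)$ bins. After discarding weight $O(\zeta)$, all have dimension $\Theta(d)$.

Second, replace the separate Gaussian terms by a single term $\lambda_{\min}(\sigma)\zeta G$ on the whole space. The promise (1) and the separation of $\Phi_f$ hold as before.

On the event of Lemma 3, the covariance of $\mathcal J(G)$ is at least $1/(2d)$. The data can then be simulated from data with isotropic noise, by adding further independent Gaussian noise. For each block replacement, this gives an observation of the form (C1), with a smaller constant in place of $\zeta$. Its shift is
$$h=c_*\sqrt d\,\mathcal J(A),\qquad A=\sum_{j\in J}x_ju_ju_j^\dagger,$$
with $c_*$ bounded. The matrix $A$ is traceless, because the tuples sum to zero.

We use (C2). The proof of Lemma 2 bounds the terms with $l>l_0$ by $O((K/d)^{l_0/4})$, which is $o(1/d)$ for a large fixed $l_0$. For $l\le l_0$, removing $\chi$ changes the bound by $O(d^{l/2}e^{-cK})$. It remains to bound $\mathbb E\|\mathsf T_l(x)-\mathsf T_l(x')\|^2$ without $\chi$. The integrand is nonnegative, so we may average over all bases.

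This expectation is an alternating sum of four moments $\mathbb E\langle h,h'\rangle^l$. Here $h'$ is built from a matrix $B$ on the second frame, and each of $A,B$ carries either tuple. The bases are independent, so averaging over them gives
$$c_*^{2l}\sum_{\pi}\prod_{I\in\pi}K\,c_{|I|}(A,B),$$
where $\pi$ runs over the partitions of $\{1,\dots,l\}$.

Split $c_j=c_j^{\rm pure}+c_j^{\rm mix}$, where the second part collects the products in which some trace contains both letters. Such a trace is $O(\sum_{i,i'}|u_i^\dagger u'_{i'}|^2)$, which is $O(1/d)$ in every $L^p$. Lemma 4 therefore gives, in every $L^p$,
$$Kc_j^{\rm pure}=O(Kd^{1-j}),\qquad Kc_j^{\rm mix}=O(Kd^{-j})=O\big((K/d)^j\big).$$
Also $c_1^{\rm pure}=0$, by tracelessness. All factors are thus bounded.

Expand the products. Consider a term in which every pure factor has order at most $k$ and the mixed factors have total order at most $k$. The pure factors do not depend on the frames. After averaging over frames, the term is therefore a product of symmetric polynomials of degree at most $k$ in the tuple carried by $A$. It cancels in the alternating sum.

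Every other term is $O(Kd^{-k}+(K/d)^{k+1})$, by Hölder's inequality. Summing over at most $d$ replacements, the joint laws of settings and data satisfy
$$\mathrm{TV}\le Cd\sqrt{Kd^{-k}+(K/d)^{k+1}}+o(1).$$
This vanishes because $k\ge3$ and $(k+1)(1-\gamma)>2$. The testing argument of App. C.2 completes the proof. ∎

## Appendix E: Estimating the entropy without a prior

### 1. Upper bound

Let $r=d^s$ and $m=\lfloor c\,d^{(1+\gamma)/2}\rfloor$. Let $\Gamma$ be a $d\times m$ complex Gaussian matrix of entry variance $1/m$. For small $c$, Lemma 1 determines $\Gamma^\dagger\rho\Gamma$ from $N_U$ settings. This matrix has the same nonzero eigenvalues as $\tilde\rho=\rho^{1/2}\Gamma\Gamma^\dagger\rho^{1/2}$. We therefore know $\tilde S=-\mathrm{Tr}\,\tilde\rho\log\tilde\rho$.

The variables $\mathrm{Tr}\tilde\rho$ and $-\mathrm{Tr}\,\tilde\rho\log\rho$ have means $1$ and $S(\rho)$. Both have variance at most $1/m$, since $\sum\lambda^2\log^2\lambda\le1$ over the eigenvalues of $\rho$.

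Let $P$ project onto the support of $\rho$. Then $\tilde\rho\le\|P\Gamma\|^2\rho$, and $\|P\Gamma\|\le1+\sqrt{r/m}+o(1)$ with probability tending to one. Positivity of relative entropy and operator monotonicity of the logarithm give
$$-o(1)\le S(\rho)-\tilde S\le2\log\big(1+\sqrt{r/m}\big)+o(1).$$
The estimate $\tilde S+\log(1+\sqrt{r/m})$ proves the upper bounds of Theorem 4.

### 2. Lower bound

Assume $2s>1+\gamma$. We spread a state over successively larger subspaces, in steps that the data cannot detect.

Fix a small $\eta>0$ and set
$$A=\lceil d^\eta\rceil,\quad D_0=\lceil d^{(1+\gamma)/2+4\eta}\rceil,\quad D_l=(4A)^lD_0,\quad\tau_l=8^l/D_l,\quad k=\lceil2/\eta\rceil .$$
Let $T\le1/\eta$ be the largest integer with $D_T\le d^s$. Fix a small $\zeta$, and then a large integer $q$.

*Construction.* Start from $Z_0=\mathbb 1/D_0$. To obtain $Z_{l+1}$, divide the eigenvalues of $Z_l$ into $\lceil D_l/q\rceil$ groups of size at most $q$. Append to each group the $k$ reserve numbers $q^{2/3}\tau_l(1,2,\dots,k)$. The sum of all reserve numbers is at most $2k^28^lq^{-1/3}\le\zeta$.

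A *passive* step leaves this list unchanged. An *active* step splits each original eigenvalue in $[0,\tau_l]$ into $A$ equal parts. In units of $q^{2/3}\tau_l$, splitting preserves the first power sum of a group and changes the higher ones by at most $q^{-1/3}$. For large $q$, the inverse function theorem lets us restore the first $k$ power sums by adjusting the reserve numbers, which stay positive. The active step includes this adjustment.

In either case, pad the resulting list $(\lambda_j)$ with zeros to length $D_{l+1}/2$. On $\mathbb C^{D_{l+1}}$, with a fresh frame and a fresh $G$, define
$$Z_{l+1}=\sum_j\lambda_ju_ju_j^\dagger+\frac{\zeta\,(G+3\cdot\mathbb 1)}{D_{l+1}} .$$
Each step increases the trace by at most $4\zeta$. The increase is deterministic and the same for both kinds of step. With probability $1-o(1)$, all $Z_l$ are positive. Embed $\rho=Z_T/\mathrm{Tr}Z_T$ in $\mathbb C^d$.

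*Indistinguishability.* Consider the hybrids whose first $l$ steps are active and whose remaining steps are passive. Consecutive hybrids differ in one step. In law, a passive step is a random affine map independent of its input: append the reserves, apply a Haar isometry, and add noise. Given the later randomness and the settings, the data are therefore $n=N_Ud$ affine functions of $Z_{l+1}$.

Given $Z_l$, the two possible lists $D_{l+1}\lambda$ are $(k,O(A))$-matched. Lemma 2 applies with $\theta=O(Ad^{-2\eta})=O(d^{-\eta})$, so consecutive hybrids are at distance $o(1)$. The same then holds for the all-passive and all-active ensembles.

*Separation.* In the all-passive ensemble, $Z_T$ is a flat state of rank $D_0$ plus a positive operator of trace at most $4T\zeta$. Hence
$$S(\rho)\le\log D_0+4T\zeta\log d+\log2 .$$

In the all-active ensemble, let $\omega_l$ be the sum of the eigenvalues of $Z_l$ above $\tau_l$, so that $\omega_0=0$. The split parts contribute to $Z_{l+1}$ an operator of norm at most $\tau_l/A=\tau_{l+1}/2$. The remainder is positive, with trace at most $\omega_l+4\zeta$. Therefore
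$$\omega_{l+1}\le2\,\mathrm{Tr}(Z_{l+1}-\tau_{l+1}/2)_+\le2(\omega_l+4\zeta).$$
It follows that $\omega_T\le2^{T+3}\zeta$, and
$$S(\rho)\ge(1-2^{T+3}\zeta)\log(D_T/8^T).$$

Since $D_T\ge d^s/(4A)$, the two entropies differ by at least
$$\Big[s-\frac{1+\gamma}2-5\eta-C_\eta\zeta-o(1)\Big]\log d .$$
The minimax error is at least half of this gap. Letting $\zeta\to0$ and then $\eta\to0$ proves Theorem 4. ∎
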